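# The collapse of uncertainty of learning in games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheung, Piliouras and Tao measure the uncertainty of a randomly initialized learning system by the differential entropy of its cumulative payoffs. They show that under Multiplicative Weights Update (MWU) in zero-sum games this entropy rises linearly, that the rise cannot last, and that play must therefore escape toward the boundary of the strategy space. Their argument leaves room for the entropy to *fall* linearly forever. We ask whether this can happen in a two-player game. In continuous time it cannot, since entropy is conserved. We show that for MWU it happens on an open set of $3\times3$ games, namely Rock-Paper-Scissors games with unequal stakes. In each of them, for every sufficiently small step-size $\epsilon$, distributions on a fixed open set of initial conditions lose $\Theta(\epsilon^2)$ entropy per round forever. They converge to an asymptotically stable set that consists entirely of fully mixed profiles. The order of the rate is optimal, and no smaller size admits such an open set of games.

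## 1 INTRODUCTION

An analyst who watches agents learn in a game seldom knows the beliefs they started from. Cheung, Piliouras & Tao (2022) model this ignorance by a distribution over initial cumulative payoffs, and they track its differential entropy (DE). For MWU in a zero-sum game, the DE gains a fixed amount in every round in which enough probability lies in the interior of the strategy space. But cumulative payoffs grow at most linearly, so a distribution of bounded support has DE at most $\mathcal O(\log T)$ at time $T$. The distribution must therefore leave the interior, which they call "the grand escape".

This argument works in one direction only, because DE has a ceiling but no floor. We ask about the other direction.

> *In a two-player game, can MWU hold a distribution in the interior and lower its DE at a steady rate forever?*

There are good reasons to expect that it cannot. The continuous-time limit of MWU, the replicator flow, preserves volume in the cumulative payoff space (Eshel & Akin, 1983). Every asymptotically stable set of this flow contains a pure profile (Flokas et al., 2020, Theorem 3). In zero-sum games, where the flow can stay in the interior, discretization pushes it outward (Bailey & Piliouras, 2018; Cheung, 2018).

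**Our Contributions.** The answer is yes, on an open set of $3\times3$ games that does not depend on the step-size (Theorems 3.2 and 4.1). In each of these games there is an open set of initial conditions from which, for all small $\epsilon$:

- play stays a fixed distance away from the boundary;
- the DE falls at the rate $\Theta(\epsilon^2)$ per round forever, the fastest order possible in any two-player game;
- play converges to a compact asymptotically stable set of volume zero, which contains no pure profile and no equilibrium;
- the time-average of play converges to the fully mixed Nash equilibrium at the rate $\mathcal O(1/(\epsilon T))$.

Thus the theorem that stable sets contain pure profiles fails for MWU, however small the step-size, and the failure survives perturbation of the payoffs. To our knowledge, no interior attractor of MWU with small step-size was previously known in a bimatrix game. In Section 4.4 we show that $3\times3$ is the smallest size for which this is robust, and that the DE also tends to $-\infty$ with step-sizes of order $1/\sqrt t$.

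To explain the difficulty, view MWU as the replicator flow plus a small drift, whose divergence is $-\epsilon\Gamma$ for an explicit function $\Gamma$. We need a bounded region that the flow preserves and on which $\Gamma$ is positive on average. The familiar examples supply one of these properties at the expense of the other. Zero-sum games can have bounded invariant regions, but there $\Gamma\le0$. Coordination games have $\Gamma\ge0$, but their flow climbs a potential. Near an equilibrium with nonzero imaginary eigenvalues, $\Gamma$ is again negative.

We find a suitable region far from equilibrium, around a cycle in which the players change actions at nearly the same moments. We tune the payoffs so that the slow motion around this cycle is a predator-prey system, whose closed orbits give invariant tori. KAM theory carries one such torus to every nearby game, and the drift pushes MWU inward across it. The proof establishes existence. We do not estimate the size of the open set or the admissible step-sizes, and the construction makes both extremely small.

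**Further Related Work.** The function $-\Gamma$ is the second-order Jacobian coefficient in the volume analysis of Cheung & Piliouras (2019; 2020) and Cheung & Tao (2020). Their contraction bounds apply for as long as a trajectory remains in the interior. Feng et al. (2024) show that alternating MWU conserves DE, and Giannou et al. (2021) prove instability of mixed equilibria in discrete time. The periodic orbits of Palaiopanos et al. (2017) need large step-sizes. The strange attractors of Peixe & Rodrigues (2021) occur in polymatrix replicators, where a population may also play against itself.

Several of our tools are borrowed. Modified equations are standard in numerical analysis (Hairer et al., 2006). Piecewise linear return maps are used for best-response dynamics by Ostrovski & van Strien (2011), and for replicator dynamics by Alishah et al. (2021). Tori born from a rotation together with a neutral direction are studied by Broer (1981) and Dullin & Meiss (2009). The KAM theorem we use is due to Cheng & Sun (1990) and Xia (1992).

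## 2 MODEL

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\sigma(u)=e^u/(1+e^u)$.

**MWU in Two-Player Games.** A game is a pair of $n\times m$ matrices $(\mathbf A,\mathbf B)$. The players hold cumulative payoff vectors $\mathbf p,\mathbf q$ and play the mixed strategies $x_j\propto e^{p_j}$ and $y_j\propto e^{q_j}$. With $\mathbf z=(\mathbf p,\mathbf q)$, one round of MWU is

$$f(\mathbf z)=\mathbf z+\epsilon X(\mathbf z),\qquad X(\mathbf z)=(\mathbf A\mathbf y,\ \mathbf B^{\mathsf T}\mathbf x).$$

Since $X$ is globally Lipschitz, $f$ is a diffeomorphism for small $\epsilon$. The flow $\varphi_s$ of $X$ is the replicator flow, and $\operatorname{div}X=0$. Multiplying both matrices by a positive constant only rescales $\epsilon$, so our games can be normalized to have entries in $[-1,1]$.

Adding a multiple of $\mathbf 1$ to $\mathbf p$ or $\mathbf q$ does not affect play. Geometric statements refer to the quotient $\mathcal Z$ by these two directions, which we identify with the set of fully mixed profiles. For $3\times3$ games, $\mathcal Z\cong\mathbb R^4$. The *interior region* $S_1=\{\mathbf x\ge\delta,\ \mathbf y\ge\delta\}$ is compact in $\mathcal Z$.

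**Random Initial Conditions.** Let $\mathbf z^0\in\mathbb R^{n+m}$ have a density with finite DE, and let $h_T$ be the DE of $\mathbf z^T=f^T(\mathbf z^0)$. The change of variables formula gives

$$h_T-h_0=\mathbb E\sum_{t<T}\log\det\mathbf J_f(\mathbf z^t).\tag{1}$$

## 3 DIFFERENTIAL ENTROPY AND TRAPPING

Let $\mathbf H(\mathbf x)=\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x^{\mathsf T}$. The Jacobian determinant of $f$, both on $\mathbb R^{n+m}$ and on $\mathcal Z$, is $\det(\mathbf I-\epsilon^2\mathbf A\mathbf H(\mathbf y)\mathbf B^{\mathsf T}\mathbf H(\mathbf x))$. Hence, uniformly in $\mathbf z$,

$$\log\det\mathbf J_f=-\epsilon^2\Gamma+\mathcal O(\epsilon^4),\qquad \Gamma:=\operatorname{tr}\big(\mathbf A\mathbf H(\mathbf y)\mathbf B^{\mathsf T}\mathbf H(\mathbf x)\big)=\tfrac12\operatorname{tr}(\mathbf J_X^2).\tag{2}$$

In particular, the DE changes by $\mathcal O(\epsilon^2)$ per round in every game. The next definition is a condition on the flow alone that forces the DE to fall at this rate.

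**Definition 3.1** *A* trap *of a $3\times3$ game is a compact domain $\mathcal D$ in a hyperplane $\Sigma\subset\mathcal Z$, bounded by a smooth two-torus, together with a smooth function $\tau>0$ near $\mathcal D$, such that:*

1. *$X$ is transverse to $\Sigma$ on $\mathcal D$. The map $Q(\mathbf z)=\varphi_{\tau(\mathbf z)}(\mathbf z)$ embeds a neighborhood of $\mathcal D$ in $\Sigma$ into $\Sigma$, and $Q(\mathcal D)=\mathcal D$.*
2. *On $\partial\mathcal D$, the map $Q$ is smoothly conjugate to a translation with dense orbits.*
3. *$\int_0^{\tau(\mathbf z)}\Gamma(\varphi_s(\mathbf z))\,\mathrm ds>0$ for every $\mathbf z\in\mathcal D$.*

**Theorem 3.2** *If a game has a trap, then there are a nonempty open set $\mathcal U$ of initial conditions and constants $\epsilon_0,\delta,c,C>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0]$.*

*(a) Every MWU trajectory from $\mathcal U$ stays in $S_1$ forever.*

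*(b) If $\mathbf z^0\in\mathcal U$ almost surely, then $-C\epsilon^2T\le h_T-h_0\le-c\epsilon^2T+C\epsilon$ for all $T$.*

*(c) All trajectories from $\mathcal U$ converge to a compact, invariant, asymptotically stable set $\mathcal A_\epsilon\subset S_1$. This set has volume zero and contains no equilibrium.*

**Proof:** *Step 1: the modified flow.* Let $\varphi^\epsilon_s$ be the flow of $X_\epsilon=X-\frac\epsilon2\mathbf J_XX$. Taylor expansion gives $f=\varphi^\epsilon_\epsilon+\mathcal O(\epsilon^3)$. By Gronwall's inequality,

$$f^t=\varphi^\epsilon_{\epsilon t}+\mathcal O(\epsilon^2)\quad\text{as long as }\epsilon t\text{ is bounded}.\tag{3}$$

By transversality, $\tau$ and $Q$ continue smoothly to a return time $\tau_\epsilon$ and a return map $Q_\epsilon$ of $X_\epsilon$.

Let $\mathfrak m_\epsilon$ be the measure on $\Sigma$ whose density is the absolute normal component of $X_\epsilon$. Since $\operatorname{div}X_\epsilon=-\epsilon\Gamma$, Liouville's formula shows that $Q_\epsilon$ multiplies $\mathfrak m_\epsilon$ by $\exp(-\epsilon\int\Gamma)$, with the integral taken along the returning orbit. So $Q$ preserves $\mathfrak m_0$, and by property 3,

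$$\mathfrak m_\epsilon(Q_\epsilon\mathcal D)\le\mathfrak m_\epsilon(\mathcal D)-c\epsilon.\tag{4}$$

*Step 2: a domain that is mapped inside itself.* Choose coordinates $(\phi,r)\in\mathbb T^2\times\mathbb R$ near $\partial\mathcal D$ in which $\mathcal D=\{r\le0\}$ and $Q(\phi,0)=(\phi+\omega,0)$. Reparametrize $r$ on each fiber so that $\mathfrak m_0=\mathrm d\phi\,\mathrm dr$. As $Q$ preserves this measure, its normal derivative on $r=0$ is $1$. Thus for some smooth $Y$,

$$Q_\epsilon(\phi,r)=\big(\phi+\omega+\mathcal O(|r|+\epsilon),\ \ r+\epsilon Y(\phi)+\mathcal O(r^2+\epsilon^2)\big).$$

By (4), the mean $\bar Y$ of $Y$ is negative.

The translation has dense orbits, so every trigonometric polynomial of mean zero has the form $\chi(\phi+\omega)-\chi(\phi)$. Approximate $Y-\bar Y$ by such a polynomial, and add a constant to $\chi$. This gives a smooth $\chi>0$ with

$$Y(\phi)+\chi(\phi)-\chi(\phi+\omega)\le\bar Y/2<0.$$

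Let $\mathcal D_\epsilon\supset\mathcal D$ be the domain bounded by $r=\epsilon\chi(\phi)$. The last two displays show that $Q_\epsilon$ moves $\partial\mathcal D_\epsilon$ inward by at least $c\epsilon$. Since $Q_\epsilon$ is an embedding, $Q_\epsilon(\mathcal D_\epsilon)$ lies in $\mathcal D_\epsilon$, at distance at least $c\epsilon$ from the boundary.

*Step 3: back to MWU.* Fix a small $s_0>0$, and put

$$\mathcal B=\{\varphi^\epsilon_s(\mathbf z):\mathbf z\in\mathcal D_\epsilon,\ |s|\le s_0\}.$$

From the point $\varphi^\epsilon_s(\mathbf z)\in\mathcal B$, run a *block* of $\lfloor(\tau_\epsilon(\mathbf z)-s)/\epsilon\rfloor$ rounds. The error $\mathcal O(\epsilon^2)$ in (3) is smaller than the margin $c\epsilon$, so the block ends in the interior of $\mathcal B$. By (2), (3) and property 3, the sum of $\log\det\mathbf J_f$ over the block is

$$-\epsilon\int_s^{\tau(\mathbf z)}\Gamma(\varphi_{s'}(\mathbf z))\,\mathrm ds'+\mathcal O(\epsilon^2)\le-c\epsilon,$$

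provided $s_0$ is small.

Let $\mathcal U$ be a small ball of $\mathcal Z$ around an interior point of $\mathcal D$. It lies in $\mathcal B$ for all small $\epsilon$. A trajectory from $\mathcal B$ is a sequence of blocks of length $\Theta(1/\epsilon)$, and it stays within $\mathcal O(\epsilon)$ of a fixed compact set on which $X\ne0$. This proves (a). Together with (1) and (2), it proves (b).

For (c), let $\mathcal V=\bigcup_{t\ge0}f^t(\operatorname{int}\mathcal B)$, which is open and forward invariant. Let $t_*$ be the largest block length. Then $\overline{\mathcal V}\subset\bigcup_{t\le t_*}f^t(\mathcal B)$, so $\overline{\mathcal V}$ is compact and $f^{t_*}(\overline{\mathcal V})\subset\mathcal V$. Hence $\mathcal A_\epsilon=\bigcap_tf^t(\overline{\mathcal V})$ is invariant and asymptotically stable, and it attracts $\mathcal V$. It contains no zero of $X$. It has volume zero because the Jacobian determinant of $f^T$ tends to zero uniformly on it. $\square$

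## 4 APPLICATION TO ROCK-PAPER-SCISSORS

We index actions by $j\in\mathbb Z/3$. Call a $3\times3$ game a *Rock-Paper-Scissors game* if, against action $j$, each player strictly prefers $j+1$ to $j$, and $j$ to $j-1$.

**Theorem 4.1** *There is a nonempty open set of $3\times3$ games, all of them Rock-Paper-Scissors games, each of which has a trap. In each of them, the conclusions of Theorem 3.2 hold. Moreover, from $\mathcal U$ the average of the first $T$ mixed profiles is within $C/(\epsilon T)$ of the unique fully mixed Nash equilibrium.*

### 4.1 THE RETURN MAP

Let $\mathbf A$ have zero diagonal, $A_{j+1,j}=a_j>0$ and $A_{j,j+1}=-b_j<0$. Define $\tilde{\mathbf A}$ in the same way from $\tilde a_j,\tilde b_j$, and set $\mathbf B^{\mathsf T}=\tilde{\mathbf A}/\eta$. For small $\eta$, Player 2 almost best-responds to her cumulative payoffs. Our *base payoffs* are

$$a_j=\frac1{\mu_{j+1}},\quad b_j=\frac1{\mu_j},\quad \tilde a_j=\frac1{\tilde\mu_{j+1}},\quad \tilde b_j=\frac1{\tilde\mu_j},\qquad \mu=(M,100,1),\quad\tilde\mu=(100,M,1),$$

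where $M\in(100,104)$ is chosen in Appendix B. In words, Player 1 wins or loses the stake $1/\mu_j$ when she plays $j$.

Put $u_j=p_{j+1}-p_j$ and $v_j=\eta(q_{j+1}-q_j)$. While both players play $j$, the four quantities $u_{j-1}/b_{j-1}$, $u_j/a_j$, $v_{j-1}/\tilde b_{j-1}$ and $v_j/\tilde a_j$ all increase at unit speed. The middle of this phase is the hyperplane

$$\Sigma_j=\{v_{j-1}/\tilde b_{j-1}+v_j/\tilde a_j=0\}.$$

On it we use the linear coordinates $Z=(L,\tilde L,k)$, where

$$L=\frac{u_{j-1}}{b_{j-1}}-\frac{u_j}{a_j},\qquad \tilde L=\frac{v_{j-1}}{\tilde b_{j-1}}-\frac{v_j}{\tilde a_j},\qquad k=\tilde a_ju_j-a_jv_j.$$

Here $L$ and $\tilde L$ measure how long the players stay on action $j$, and $k$ measures the lag between their next switches.

Given $k$, let $U$ solve $k=\tilde a_jU+(\tilde b_j-\tilde a_j)\log(1+e^U)$, and let $N=\tilde b_j\log(1+e^U)$. Then $U$ satisfies the first equation below, and the second defines $V$:

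$$U=\frac k{\tilde a_j}+\Big(\frac1{\tilde b_j}-\frac1{\tilde a_j}\Big)N,\qquad V=-\frac k{b_j}+\Big(\frac1{b_j}-\frac1{a_j}\Big)N.\tag{5}$$

Let $C_j=1+b_{j-1}/a_j+a_{j+1}/b_j$, and define $\tilde C_j$ likewise. Define $Z'=(L',\tilde L',k')$ by

$$\begin{gathered}a_{j+1}L'=b_{j-1}L+C_jU,\qquad \tilde a_{j+1}\tilde L'=\tilde b_{j-1}\tilde L+\tilde C_jV,\\ \frac{k'}{a_{j+1}\tilde a_{j+1}}=\frac k{b_j\tilde b_j}+\tilde L'-L'.\end{gathered}\tag{6}$$

**Lemma 4.2** *There are $c_0,c>0$ such that the following holds for payoffs near the base payoffs and all large $R$. On the complex domain $|\operatorname{Re}Z-(R,R,0)|\le c_0R$, $|\operatorname{Im}Z|\le c_0$, the passage map of the flow from $\Sigma_j$ to $\Sigma_{j+1}$ converges uniformly as $\eta\to0$. The limit is analytic and equals $Z'+\mathcal O(e^{-cR})$. For real $Z$, the integral of $\Gamma$ over the passage converges uniformly to*

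$$\frac{(b_j-a_j)(\tilde b_j-\tilde a_j)\,\sigma'(U)}{\tilde a_j+(\tilde b_j-\tilde a_j)\sigma(U)}+\mathcal O(e^{-cR}).$$

The proof is in Appendix A. A *lap* consists of three passages, from $\Sigma_1$ back to $\Sigma_1$. We write $P$ for the limiting lap map.

### 4.2 CHOOSING THE PAYOFFS

Setting $N=0$ in (5) and (6) gives three linear maps. Their composition $\boldsymbol\Lambda$ has determinant $\prod_jb_{j-1}\tilde b_{j-1}/(b_j\tilde b_j)=1$.

We keep $a_j,\tilde a_j$ at their base values. For small $\xi\in\mathbb R^3$, we choose $b_j,\tilde b_j$ so that the linear maps have a periodic orbit with $L=1$ and $k=-\tilde a_j\xi_j$ on each $\Sigma_j$. This is possible by the implicit function theorem. The last equation of (6) determines the three values of $\tilde L$, and at $\xi=0$ the remaining six equations read $b_{j-1}=a_{j+1}$ and $\tilde b_{j-1}=\tilde a_{j+1}$. The resulting payoffs are analytic in $\xi$ and equal the base payoffs at $\xi=0$. Let $Z^*\in\Sigma_1$ be the periodic point. At $\xi=0$ it is $(1,1,0)$.

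Our choice of $M$ gives $\boldsymbol\Lambda$ the eigenvalues $1,e^{\pm i\pi/3}$ at $\xi=0$. For small $\xi$ its eigenvalues are therefore $1,e^{\pm i\theta}$, with $\theta$ near $\pi/3$. Choose an eigenvector $Z^\circ$ for $e^{i\theta}$, analytic in $\xi$, and write

$$Z=sZ^*+\operatorname{Re}(wZ^\circ),\qquad (s,w)\in\mathbb R\times\mathbb C.$$

In these coordinates $\boldsymbol\Lambda$ is the rotation $w\mapsto e^{i\theta}w$.

Let $\ell_j(Z)$ be the value of $k/\tilde a_j$ on $\Sigma_j$ along the linear orbit of $Z$, for $j=1,2,3$. The term $N$ in the $j$-th passage has the same effect as shifting $(L,\tilde L)$ by a multiple of $N$ before applying the linear map. Let $\mathbf n_j$ be the shift for $N=\tilde b_j$, pulled back to $\Sigma_1$ by the linear maps. In coordinates, write

$$\ell_j=-\xi_js+\operatorname{Re}(\gamma_jw),\qquad \mathbf n_j=(D_j,E_j).$$

The shift does not change $k$, so $\ell_j(\mathbf n_j)=0$. Hence

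$$\gamma_jE_j=\xi_jD_j+i\Theta_j\quad\text{for some real }\Theta_j.\tag{7}$$

The number $D_j$ measures how the $j$-th switch changes the size of the cycle, and $\Theta_j$ measures how it changes the rotation angle. The next lemma says that the three switches can be weighted so that both effects cancel while the entropy effect survives.

**Lemma 4.3** *For all small $\xi$, the vectors $(D_1,\Theta_1)$ and $(D_2,\Theta_2)$ are linearly independent. The solution of $\sum_j\lambda_jD_j=\sum_j\lambda_j\Theta_j=0$ with $\lambda_3=1$ is positive, and it satisfies*

$$\alpha_1:=\sum_j\lambda_jD_j\log\lambda_j>0,\qquad \alpha_2:=\sum_j\lambda_jD_j|\gamma_j|^2<0,$$

$$\alpha_3:=\sum_j\lambda_j\frac{(b_j-a_j)(\tilde b_j-\tilde a_j)}{\tilde a_j}>0.$$

The proof is in Appendix B. Fix a small $\rho>0$, and from now on let $\alpha_1,\alpha_2,\alpha_3$ denote the values at $\xi=(\rho,\rho,\rho)$. Fix also a real number $\beta$, to be chosen below. For large $K$, choose $\lambda_1,\lambda_2$ (with $\lambda_3=1$) and $\xi$ so that

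$$\xi_j=\rho g_j,\quad g_j=1-\frac{\log\lambda_j}K,\qquad \sum_j\lambda_jD_j(\xi)=0,\qquad\sum_j\lambda_j\Theta_j(\xi)=\frac{\rho\alpha_1\beta}K.\tag{8}$$

By Lemma 4.3 and the implicit function theorem at $1/K=0$, a solution exists. It is within $\mathcal O(1/K)$ of the weights that the lemma gives at $(\rho,\rho,\rho)$.

### 4.3 INVARIANT TORI

We zoom in near the point $(K/\rho)Z^*$ by setting

$$s=\frac{K+\zeta}\rho,\qquad w=\sqrt{\frac{8\alpha_1}{|\alpha_2|K}}\;\hat w,\qquad J=|\hat w|^2,\qquad \Delta=\frac{\rho\alpha_1e^{-K}}K.$$

On complex domains, $w$ and $\bar w$ are treated as independent variables.

**Lemma 4.4** *After an analytic change of coordinates that tends to the identity as $K\to\infty$,*

$$P=\boldsymbol\Lambda\circ\big(\mathrm{id}+\Delta\,(G+o(1))\big),$$

*uniformly for bounded $(\zeta,\hat w)$ with $|\operatorname{Im}\zeta|\le c\rho$. Here $G$ is the vector field*

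$$\dot\zeta=e^{-\zeta}(\zeta-2J),\qquad \dot{\hat w}=\tfrac12e^{-\zeta}\hat w\,\big[\zeta-1-J+i(\beta+\beta_1\zeta+\beta_2J)\big],\tag{9}$$

*and the real constants $\beta_1,\beta_2$ do not depend on $\beta$.*

**Proof:** For bounded $\zeta$ and small $w$, we have $e^{\ell_j}=e^{-K}\lambda_je^{-g_j\zeta+\operatorname{Re}(\gamma_jw)}$. So in the $j$-th passage, $N=\tilde b_je^{\ell_j}+\mathcal O(e^{-2K})$. Since $\rho$ is small, Lemma 4.2 applies with $R=K/\rho$, and its error is $\mathcal O(e^{-2K})$. In the coordinates $(\zeta,w)$ this gives

$$P=\boldsymbol\Lambda\circ\big(\mathrm{id}+e^{-K}F+\mathcal O(e^{-2K})\big),\qquad F=\sum_j\lambda_je^{-g_j\zeta+\operatorname{Re}(\gamma_jw)}(\rho D_j,E_j).$$

Conjugation by $\mathrm{id}+e^{-K}\chi$, for bounded analytic $\chi$, adds $\chi-\boldsymbol\Lambda^{-1}\chi\boldsymbol\Lambda$ to $F$. This operation multiplies a monomial $w^a\bar w^b$ of $\chi$ by $1-e^{i(a-b)\theta}$ in the $\zeta$-component, and by $1-e^{i(a-b-1)\theta}$ in the $w$-component. For $a+b\le3$ the integer multiplying $\theta$ has absolute value at most $4$. Since $\theta$ is near $\pi/3$, we can remove every such monomial for which that integer is nonzero.

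Using (7), the two components that remain are, up to $\mathcal O(|w|^4)$,

$$\rho\sum_j\lambda_jD_je^{-g_j\zeta}\Big(1+\frac{|\gamma_jw|^2}4\Big),\qquad \frac w2\sum_j\lambda_j(\rho g_jD_j+i\Theta_j)\,e^{-g_j\zeta}\Big(1+\frac{|\gamma_jw|^2}8\Big).$$

Now substitute $e^{-g_j\zeta}=e^{-\zeta}(1+\zeta\log\lambda_j/K+\mathcal O(K^{-2}))$ and $\alpha_2|w|^2/8=-\alpha_1J/K$. The leading terms cancel by (8). In the coordinates $(\zeta,\hat w)$, the terms of order $1/K$ equal $(\rho\alpha_1/K)\,G$. All other terms, including the quartic remainder, are $\mathcal O(K^{-3/2})$. $\square$

**The Limit Flow.** Put $I=\zeta-J$ and change time by $\mathrm dt'=e^{-\zeta}\mathrm dt$. Then (9) gives the predator-prey equations

$$\frac{\mathrm dJ}{\mathrm dt'}=J(I-1),\qquad\frac{\mathrm dI}{\mathrm dt'}=I(1-J).$$

They conserve $\Psi=IJe^{-I-J}$. For $0<\psi<e^{-2}$, the level set $\Psi=\psi$ is a closed orbit. Its $t'$-period $\Pi(\psi)$ tends to infinity as $\psi\to0$, because the orbit then passes ever closer to the saddle at the origin. In the space of $(\zeta,\hat w)$, the set $\{\Psi\ge\psi\}$ is a solid torus.

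Integrating the equations for $J$ and $\log I$ over one period gives $\oint IJ\,\mathrm dt'=\oint J\,\mathrm dt'=\Pi$. Since $e^\zeta=IJ/\psi$, the $t$-period is $\Pi/\psi$, and the $t$-average of $e^{-\zeta}$ is $\psi$.

Let $\phi_1$ be the phase along the closed orbit. Let $\phi_2$ be $\arg\hat w$ minus the periodic function of $\phi_1$ that makes its speed constant. In the analytic coordinates $(\phi_1,\phi_2,\psi)$, the flow (9) is $\dot\phi=\Omega(\psi)$, where

$$\Omega_1=\frac{2\pi\psi}{\Pi(\psi)},\qquad\Omega_2=\frac{\beta\psi}2+(\text{a function of }\psi\text{ that does not depend on }\beta).$$

The function $\Omega_1$ is positive and is $o(\psi)$ as $\psi\to0$, so it is not affine. Choose a point where $\Omega_1'\Omega_1''\ne0$. There, $\Omega_1'\Omega_2''-\Omega_1''\Omega_2'$ is a nonconstant affine function of $\beta$. We fix $\beta$ to make it nonzero, and then fix a small interval $[\psi_-,\psi_+]$ around the point.

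We can now apply the following known result. See also the discussion in Dullin & Meiss (2012, Section 2).

**Theorem 4.5 (Cheng & Sun (1990); Xia (1992))** *Let $Q_0(\phi,\psi)=(\phi+\Omega(\psi),\psi)$ be real analytic on $\mathbb T^2\times[\psi_-,\psi_+]$, with $\Omega_1'\ne0$ and $\det(\Omega',\Omega'')\ne0$. Fix a complex neighborhood of this set. Let $Q$ be real analytic and sufficiently close to $Q_0$ on that neighborhood. Suppose that the graph of every smooth function $\mathbb T^2\to[\psi_-,\psi_+]$ meets its image under $Q$. Then some such graph is $Q$-invariant, and on it $Q$ is smoothly conjugate to a Diophantine translation.*

**Proof of Theorem 4.1:** *Approximating the integrable map.* Let $n_K=\lfloor1/\Delta\rfloor$. The field $G$ commutes with $\boldsymbol\Lambda$. By Lemma 4.4 and the convergence of Euler's method, $\boldsymbol\Lambda^{-n_K}P^{n_K}$ converges to the time-one map of $G$, uniformly on a complex neighborhood of $\{\Psi\ge\psi_-\}$. All intermediate iterates stay bounded in $(\zeta,\hat w)$.

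Take $K\to\infty$ along a sequence on which $n_K\theta$ converges modulo $2\pi$. Then $P^{n_K}$ converges to a map $Q_0$ as in Theorem 4.5, since the rotation only adds a constant to $\Omega_2$.

On each of these $n_K$ laps, the $j$-th passage has $e^U=e^{-K-\zeta}\lambda_j(1+o(1))$. By Lemma 4.2, the limiting integral of $\Gamma$ over the lap is

$$e^{-K-\zeta}(\alpha_3+o(1))>0.$$

*Passing to an open set of games.* Fix $K$ so large that these integrals are positive and $P^{n_K}$ is within half the tolerance of Theorem 4.5. Only finitely many laps are now involved. So by Lemma 4.2 we can fix $\eta>0$ such that the true $n_K$-lap map $Q$ has three properties:

- it is strictly within the tolerance of Theorem 4.5;
- it embeds a neighborhood of $\{\Psi\ge\psi_-\}$, on which $X$ is transverse to $\Sigma_1$;
- the integral of $\Gamma$ along every returning orbit from $\{\Psi\ge\psi_-\}$ is positive.

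Keep $\Sigma_1$ and the coordinates fixed. Solutions of analytic differential equations depend continuously on parameters, so the three properties persist when all eighteen entries of $(\mathbf A,\mathbf B)$ are perturbed slightly. This is our open set.

*Finding the trap.* Take any game in this set. A graph as in Theorem 4.5 bounds a domain $\mathcal D$ that contains $\{\Psi\ge\psi_+\}$. The domains $\mathcal D$ and $Q(\mathcal D)$ overlap, because $Q$ is close to $Q_0$. If their boundaries were disjoint, one would lie strictly inside the other. That is impossible, because $Q$ preserves $\mathfrak m_0$. Hence Theorem 4.5 gives an invariant graph, and the domain it bounds is a trap.

*Time-averages.* Let $\bar{\mathbf y}$ be the average of Player 2's first $T$ strategies. By Theorem 3.2(a),

$$\mathbf A\bar{\mathbf y}=\frac{\mathbf p^T-\mathbf p^0}{\epsilon T}=\mathcal O\Big(\frac1{\epsilon T}\Big)\pmod{\mathbb R\mathbf 1}.$$

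At the base payoffs, $(\mathbf A\mathbf y)_j=(y_{j-1}-y_{j+1})/\mu_j$, which is independent of $j$ only when $\mathbf y\in\mathbb R\mathbf 1$. So $\mathbf y\mapsto\mathbf A\mathbf y$ modulo $\mathbb R\mathbf 1$ is invertible on the plane $\sum_jy_j=1$, and this persists for nearby payoffs. Thus $\bar{\mathbf y}$ is within $C/(\epsilon T)$ of the unique strategy that makes Player 1 indifferent. That strategy is fully mixed because $\bar{\mathbf y}\ge\delta$. The same argument applies to the other player. $\square$

### 4.4 OTHER SIZES AND STEP-SIZES

**Proposition 4.6** *Suppose $n\ne m$ or $n=m=2$. For almost every $n\times m$ game and all $\epsilon,\delta>0$, almost no initial condition stays in $S_1$ forever.*

**Proof:** Let $n>m$. Taking time-averages along a trajectory in $S_1$ gives a strategy $\mathbf y$ with $\mathbf A\mathbf y\in\mathbb R\mathbf 1$. So the $m+1\le n$ columns of $(\mathbf A,\mathbf 1)$ are dependent, which fails for almost every $\mathbf A$. The case $m>n$ is symmetric.

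For almost every $2\times2$ game, MWU has the form $(u,v)\mapsto(u+\epsilon F_1(v),\,v+\epsilon F_2(u))$, where $F_1'$ and $F_2'$ never vanish. If $F_1'F_2'<0$, the map is injective and its determinant exceeds $1$. The points that stay in $S_1$ form a bounded set that is mapped into itself, so this set is null.

If $F_1'F_2'>0$, we use a standard monotonicity argument, which also appears in Hirota (2026). After changing the sign of $v$ if necessary, both functions increase. Take two distinct trajectories in $S_1$ with the same initial $v$. They remain ordered, and the sum of their coordinate differences grows geometrically, which is impossible. So each horizontal line contains at most one point that stays in $S_1$. $\square$

**Proposition 4.7** *In the games of Theorem 4.1, use the update $\mathbf z^{t+1}=\mathbf z^t+\epsilon_tX(\mathbf z^t)$ with $\epsilon_t=(t+t_0)^{-1/2}$ and $t_0$ large. Then trajectories from $\mathcal U$ stay in $S_1$, and for distributions on $\mathcal U$,*

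$$h_T\le h_0-c\log(1+T/t_0)+C.$$

**Proof:** In a block that begins with step-size $\epsilon$, every step-size is $\epsilon+\mathcal O(\epsilon^2)$. So the block still follows $\varphi^\epsilon$ to within $\mathcal O(\epsilon^2)$, and the set $\mathcal B$ moves by $\mathcal O(\epsilon^2)$. Both errors are below the margin $c\epsilon$. Step 3 of the proof of Theorem 3.2 then gives the trapping, together with $h_T-h_0\le-c\sum_{t<T}\epsilon_t^2+C$. $\square$

## REPRODUCIBILITY STATEMENT

Theorem 4.5 is quoted from the literature. All other results are proved in the text or the appendices, and no step relies on simulation.

## A PROOF OF LEMMA 4.2

Write $a,b,\tilde a,\tilde b$ for the payoffs with index $j$. Put $\mathbf d=\mathbf e_{j+1}-\mathbf e_j$ and $\hat{\mathbf q}=\eta\mathbf q$. The flow is

$$\dot{\mathbf p}=\mathbf A\mathbf y(\hat{\mathbf q}/\eta),\qquad\dot{\hat{\mathbf q}}=\tilde{\mathbf A}\mathbf x(\mathbf p).$$

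In the *limit system*, $\mathbf y$ is replaced by $\mathbf e_j$ until $v_j$ reaches $0$, and by $\mathbf e_{j+1}$ afterwards.

**Solving the Limit System.** First ignore action $j-1$, so that $\mathbf x=\mathbf e_j+\sigma(u_j)\mathbf d$. Let the switch occur at time $0$, and put $U=u_j(0)$ and $\nu=\log(1+e^U)$. Then $u_j=U+at$ before the switch, and $u_j=U+bt$ after it. The entry and exit times are $\mp R/2+\mathcal O(c_0R)$. Up to $\mathcal O(e^{-cR})$,

$$\int_0^t\sigma(u_j)=\begin{cases}-\nu/a&\text{at entry},\\ t+(U-\nu)/b&\text{at exit}.\end{cases}$$

Since $\dot v_j=\tilde a+(\tilde b-\tilde a)\sigma(u_j)$, both $\tilde au_j-av_j$ at entry and $\tilde bu_j-bv_j$ at exit equal $\tilde aU+(\tilde b-\tilde a)\nu$. The first identity shows that this $U$ is the one defined in Section 4.1. The second gives the last equation of (6).

The function $L$ is constant along $\mathbf A\mathbf e_j$, and $L'$ is constant along $\mathbf A\mathbf e_{j+1}$. So both can be evaluated at $\mathbf p(0)$:

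$$L=\frac{u_{j-1}(0)}{b_{j-1}}-\frac Ua,\qquad L'=\frac Ub-\frac{u_{j+1}(0)}{a_{j+1}}.$$

With $u_{j-1}+u_j+u_{j+1}=0$, this gives the first equation of (6).

For Player 2, the entry and exit points lie on the lines with directions $\tilde{\mathbf A}\mathbf e_j$ and $\tilde{\mathbf A}\mathbf e_{j+1}$, respectively, through the point

$$\hat{\mathbf q}(0)+\tilde{\mathbf A}\Big(\frac{\nu-U}b\,\mathbf e_j-\frac\nu a\,\mathbf e_{j+1}\Big).$$

At this point $v_j=\tilde a(\nu-U)/b-\tilde b\nu/a=V$. The same computation gives the second equation of (6).

**Restoring the Third Action.** Along this solution, $u_{j-1}$ starts at $\Omega(R)$ and increases until the switch. After the switch, $-u_{j+1}$ decreases to a final value $\Omega(R)$. So action $j-1$ trails by $\Omega(R)$ throughout. For small $c_0$ the same holds for Player 2.

Restoring this action therefore changes $\mathbf x$ by $\mathcal O(e^{-cR})$. The path $\mathbf p$ is still piecewise linear, $\hat{\mathbf q}$ is an integral along it, and all crossings are uniformly transverse. So the switching time and the exit point change by $R^{\mathcal O(1)}e^{-cR}$, which we absorb by decreasing $c$.

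The same estimates hold for complex $Z$. The imaginary parts of the times and of $\mathbf p$ are $\mathcal O(c_0)$, and $|x_i(\mathbf p)|\le2x_i(\operatorname{Re}\mathbf p)$ whenever all $|\operatorname{Im}p_l|\le1$.

**Letting $\eta\to0$.** Fix $R$. Since $\dot v_j$ is bounded away from zero, we may use $v_j$ as the independent variable. For complex $Z$, let it follow a path that is real where $|\operatorname{Re}v_j|\le1$. Along this path,

$$\mathbf y=\mathbf e_j+\sigma(v_j/\eta)\,\mathbf d+o(1),$$

and the derivatives of $\mathbf y$ in the other three variables tend to zero. The term $\sigma(v_j/\eta)$ is bounded and converges to a step function. Gronwall's inequality now gives uniform convergence to the limit system.

Finally, on real orbits, $\eta^{-1}\mathbf H(\mathbf y)=\eta^{-1}\sigma'(v_j/\eta)\,\mathbf d\mathbf d^{\mathsf T}+o(1)$. The scalar factor tends to a unit mass at $v_j=0$. By (2), the integral of $\Gamma$ tends to the value of $\mathbf d^{\mathsf T}\tilde{\mathbf A}\mathbf H(\mathbf x)\mathbf A\mathbf d/\dot v_j$ at the switch. There,

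$$\mathbf H(\mathbf x)=\sigma'(U)\mathbf d\mathbf d^{\mathsf T}+\mathcal O(e^{-cR}),\qquad\mathbf d^{\mathsf T}\mathbf A\mathbf d=b-a,\qquad\mathbf d^{\mathsf T}\tilde{\mathbf A}\mathbf d=\tilde b-\tilde a,$$

which gives the stated formula. $\square$

## B THE CHOICE OF $M$ AND THE PROOF OF LEMMA 4.3

All the conditions in Lemma 4.3 are open, so it suffices to verify them at $\xi=0$.

**A Three-Term Recurrence.** Let $S=M+101$ and $\kappa_j=\mu_j\tilde\mu_j$, so that $\kappa=(100M,100M,1)$. At the base payoffs, (5) and (6) become

$$U_j=\tilde\mu_{j+1}k_j+(\tilde\mu_j-\tilde\mu_{j+1})N_j,\qquad V_j=-\mu_jk_j+(\mu_j-\mu_{j+1})N_j,$$

$$L_{j+1}=L_j+SU_j,\qquad\tilde L_{j+1}=\tilde L_j+SV_j,\qquad\tilde L_{j+1}-L_{j+1}=\kappa_{j-1}k_{j+1}-\kappa_jk_j.$$

Here the index $j\in\mathbb Z$ counts passages, and the coefficients have period $3$. Eliminating $L$ and $\tilde L$ gives

$$k_{j+1}+k_{j-1}+r_jk_j=F_jN_j,\tag{10}$$

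where

$$r_1=2M(M+1),\qquad r_2=r_3=r:=\frac{M+10200}{100M},$$

$$F_1=2S(M-100),\qquad F_2=F_3=-\frac{F_1}{200M}.$$

**The Rotation.** The homogeneous recurrence is the action of $\boldsymbol\Lambda$ modulo $Z^*$. Over one lap it has determinant $1$ and trace

$$r_1+r_2+r_3-r_1r_2r_3=2r-r_1(r^2-1).\tag{11}$$

The trace is negative at $M=100$. It equals $2$ at $M=10200/99$, where $r=1$. We fix $M$ between these values so that the trace is $1$. Then

$$\theta=\pi/3,\qquad r>1,\qquad r^2-1=\frac{2r-1}{r_1}.$$

**The Coefficients $D_j$.** Replace $N_j$ by the constant $\lambda_j/\tilde\mu_j$. The lap map becomes $Z\mapsto\boldsymbol\Lambda(Z+\sum_j\lambda_j\mathbf n_j)$, which has an orbit on which $w$ is fixed. On that orbit $k_j$ has period $3$, and both $L$ and $\tilde L$ gain $\sum_j\lambda_jD_j$ per lap. Hence

$$\sum_j\lambda_jD_j=\frac S2\sum_j(U_j+V_j)=\frac S2\big[-99(k_2-k_3)+(M+98)(N_2-N_3)\big].$$

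Subtracting (10) for $j=3$ from (10) for $j=2$ gives $(r-1)(k_2-k_3)=F_2(N_2-N_3)$. Since $r>1$ and $F_2<0$,

$$\sum_j\lambda_jD_j=D\,(N_2-N_3)\quad\text{for some }D>0.\tag{12}$$

**The Coefficients $\Theta_j$.** By (7), the derivative in $t$ of $\operatorname{tr}\boldsymbol\Lambda(\mathbf I+t\,\mathbf n_j\ell_j)$ is

$$\ell_j(\boldsymbol\Lambda\mathbf n_j)=\operatorname{Re}(e^{i\theta}\gamma_jE_j)=-\Theta_j\sin\theta.$$

This perturbation amounts to putting $N_j=t\tilde\mu_{j+1}k_j/\tilde\mu_j$ in (10), which lowers $r_j$ by $tF_j\tilde\mu_{j+1}/\tilde\mu_j$. Differentiating (11), and writing $N_j=\lambda_j/\tilde\mu_j$ again, we obtain

$$-\sin\theta\sum_j\lambda_j\Theta_j=F_1M(r^2-1)N_1+F_2(r_1r-1)(N_2+100N_3).\tag{13}$$

By (12) and (13), $D_1=0$, $D_2\ne0$ and $\Theta_1\ne0$. This proves the linear independence. Both sums vanish for

$$N_2=N_3=1,\qquad N_1=\frac{101\,r_1(r_1r-1)}{200M^2(2r-1)}.$$

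So $\lambda=(100N_1,M,1)$ is positive, and $(\lambda_jD_j)_j=(0,D,-D)$. Since $r_1r-1\le r_1(2r-1)$, we also have $N_1\le2.02(M+1)^2$.

**The Three Signs.** First, $\alpha_1=D\log M>0$.

Second, $\gamma_j=\tilde\mu_{j+1}k_j$, where $(k_j)$ is a nonzero solution of the homogeneous recurrence with $k_{j+3}=e^{i\theta}k_j$. Such a solution is unique up to a scalar. The reflection $j\mapsto5-j$ preserves the coefficients $r_j$, so $(\overline{k_{5-j}})$ is another such solution. Hence $|k_2|=|k_3|\ne0$, and

$$\alpha_2=D\big(|k_2|^2-100^2|k_3|^2\big)<0.$$

Third,

$$\alpha_3=\sum_j\frac{(\mu_j-\mu_{j+1})(\tilde\mu_j-\tilde\mu_{j+1})}{\mu_j\mu_{j+1}}N_j=-\frac{(M-100)^2}{100M}N_1+\frac{99(M-1)}{100}+\frac{99(M-1)}M.$$

As $100<M<103.04$, the first term is greater than $-20$, and each of the other two is greater than $98$. So $\alpha_3>0$. $\square$
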